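# Ranking and synchronization under arbitrary noise via iterated SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The differences of $n$ unknown integer scores are measured along the edges of an Erdős–Rényi graph $G(n,p)$. Each measurement carries independent noise $\xi$ with a known law $\mu$ on an alphabet of size $O(n)$. We ask how large $p$ must be for an efficient algorithm to recover the scores to a given accuracy. We answer this, up to a factor $n^{o(1)}$ and within the low-degree framework, for every $\mu$ that gives each value probability at least $1/(10n)$.

For a prior $\nu$, let $\rho(\nu)$ be the maximal correlation between $X\sim\nu$ and $X+\xi$. The critical average degree for accuracy $s$ is $1/\min_\nu\rho(\nu)^2$, where $\nu$ ranges over priors that are spread beyond scale $s$. Above this degree, $O(\log n)$ singular value decompositions recover every score. Below it, there is a prior under which no low-degree estimator improves on a constant guess. For exact recovery, the same formula restricted to two-point priors gives the known information-theoretic threshold. It therefore identifies the noise laws that have a statistical–computational gap.

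**Keywords:** ranking, synchronization, spectral algorithms, singular value decomposition, maximal correlation, low-degree estimators, Bohr sets.

## 1 Introduction

Let $r_1,\dots,r_n$ be unknown scores, and suppose that a noisy copy of $r_i-r_k$ is available for each edge $\{i,k\}$ of a random graph. The task is to recover the scores up to a common shift. It has two standard interpretations.

- *Time synchronization.* The $r_i$ are clock offsets in a network, and linked nodes compare their clocks.
- *Ranking.* The $r_i$ are the strengths of players, the data are margins of victory, and one wants the induced order.

D'Aspremont, Cucuringu and Tyagi [1] solve this problem with a single SVD. In their Erdős–Rényi Outliers (ERO) model, a measurement is exact with probability $\eta$ and uniformly random otherwise. Their guarantees require $\eta^2np$ to be large, and they ask for an analysis of other noise models.

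A general noise law can have structure at many scales and many frequencies. Some of that structure becomes usable only after a coarser estimate has been found, so no single transformation of the data reveals what is achievable. We show that one variational quantity nevertheless determines the answer.

**Contributions.**

- We give a polynomial-time algorithm, I-SVD, that reaches entrywise accuracy $2s$ once $np\,\rho_*(s)^2\ge n^{o(1)}$ (Theorem 1). Here $\rho_*(s)$ is the least maximal correlation of a prior spread beyond scale $s$. The scores are arbitrary, and $s=0$ gives exact recovery.
- We prove a matching lower bound for low-degree estimators (Theorem 2). Neither theorem assumes that the noise is symmetric, smooth or unimodal.
- In the integer version of the ERO model the critical degree is $\eta^{-2}$. A smooth bias of the outliers toward the true offset lowers it to $\eta^{-4/3}$, while the information-theoretic threshold stays at $\eta^{-1}$ (Examples 1–4).

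Theorem 2 is an unconditional statement about a restricted class of estimators. As usual, it is evidence of hardness for general polynomial-time algorithms and not a proof of it.

**Outline.** Section 2 reviews earlier work. Section 3 describes the model and the algorithm, and Section 4 states the theorems. Section 5 gives the steps of the proofs, and Section 6 concludes. The lemmas are proved in the appendices.

**Notation.** For $x\in\mathbb Z_q$, $\|x\|$ is the least absolute value of an integer congruent to $x$. For functions on $\mathbb Z_q$, we write $*$ for convolution, $\tau_bf=f(\cdot-b)$ and $\|f\|_2^2=\sum_y|f(y)|^2$. For $m>0$ we put $\|f\|_m^2=\sum_y|f(y)|^2/m(y)$. Characters of $\mathbb Z_q$ are denoted by $\chi$. The constants in $\lesssim$ and $O(\cdot)$ are absolute, $o(1)$ is uniform in all parameters other than $n$, and $n$ exceeds an absolute constant.

## 2 Related work

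### 2.1 Synchronization literature

Eigenvector methods for synchronization go back to Singer [2]. Chen, Suh and Goldsmith [3] show that the information-theoretic threshold for exact recovery under a general channel is set by a minimum Hellinger distance.

The closest algorithmic work is by Chen and Candès [4], who study our model with general noise. Under two regularity assumptions, they attain the information-theoretic threshold when the alphabet size $q$ is fixed. They also give sufficient conditions when $q$ grows, but no computational lower bound. For very large alphabets, Chen and Goldsmith [5] exploit consistent cycles.

Computational limits have been studied for particular channels. Perry et al. [6] predict a gap for Gaussian multi-frequency observations, and low-degree evidence for it appears in [7, 8]. Kunisky [9] proves detection lower bounds for uniform outliers on a fixed finite group. We are not aware of earlier matching bounds for a general noise law on a growing alphabet.

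### 2.2 Ranking and robust estimation literature

The ERO model was used for ranking in [10]. For $r_i=i$, the analysis in [1] gives small relative $\ell_2$ error when $np\gtrsim\eta^{-2}\log n$. Zhong and Ling [11] obtain entrywise bounds at the same order of sample size. Huang et al. [12] refine an estimate by repeatedly truncating its residuals.

For the trivial character, our stability criterion is a version of the smoothed Fisher information used by Gupta et al. [13] in location estimation. Compton and Schramm [14] identify a computational threshold in heteroskedastic linear regression whose exponent matches that of Example 2.

Several of our tools come from elsewhere. Maximal correlation is classical [15]. Refining a nearly invariant set one character at a time follows Bourgain [16], and our bound on the number of rounds uses dissociated sets, as in Chang [17]. Lemma 6 adapts the variance argument for statistical queries [18]. Revealing rare informative edges is in the spirit of information percolation [19].

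The cumulant method is due to Schramm and Wein [20], and was extended by Sohn and Wein [21]. A direct use of the cumulant bound divides by the least probability of each observation, which is too costly here. Step 4 of Section 5.2 avoids this loss.

## 3 Problem setup and main results

Fix $q\ge2$ and $M\in(0,\infty]$. The scores $r_i\in\mathbb Z_q$ satisfy $\|r_i\|\le M$, so $M=\infty$ means no restriction. Each edge of $G\sim G(n,p)$ has a known, uniformly random orientation $(i,k)$ and carries the measurement
$$R_{ik}=r_i-r_k+\xi_{ik}\in\mathbb Z_q .$$
The $\xi_{ik}$ are independent with law $\mu$. The orientation is immaterial when $\mu$ is symmetric. The algorithm knows $\mu$, $p$ and $M$. Our one standing assumption is
$$\min_y\mu(y)\ge\frac1{10n}.\tag{3.1}$$

Assumption (3.1) forces $q\le 10n$. It holds for any inlier noise if a fraction $q/(10n)$ of the measurements are uniform outliers. When $q>4M$, the scores and their differences can be read as ordinary integers.

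Let $X\sim\nu$ and $Y=X+\xi$. Their maximal correlation $\rho(\nu)$ is given by
$$\rho(\nu)^2=\max_\varphi\frac{\operatorname{Var}\mathbb E[\varphi(Y)\mid X]}{\operatorname{Var}\varphi(Y)}=\max_g\|(g\nu)*\mu\|^2_{\nu*\mu}.\tag{3.2}$$
Here $\varphi$ may be complex, and $g$ ranges over real functions with $\mathbb Eg(X)=0$ and $\mathbb Eg(X)^2=1$.

Call $\nu$ **$s$-spread** if $\mathbb P(\|X-X'\|>s)\ge1/4$ for independent $X,X'\sim\nu$. Define
$$\rho_*(s,T)=\min\{\rho(\nu):\ \nu\text{ is $s$-spread and supported on }\|x\|\le T\},$$
with value $1$ if no such $\nu$ exists, and put $\rho_*(s)=\rho_*(s,\infty)$. Throughout,
$$L=\lceil40\log n\rceil,\qquad\delta=\frac1{8L},\qquad K=L^{12}e^{9\sqrt{\log q\,\log L}},\qquad\Lambda=K^{14}=n^{o(1)}.$$

### 3.1 Main idea: iterating the SVD

Put $x_i=r_i-r_1$. The algorithm maintains estimates $\hat x_i$ and a symmetric set $B\ni0$ that contains every error $e_i=x_i-\hat x_i$. The set $B$ need not be an interval. Let $|x|_B\in[0,\infty]$ be the least number of elements of $B$ that sum to $x$. The residuals are
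$$Z_{ik}=R_{ik}-\hat x_i+\hat x_k=e_i-e_k+\xi_{ik}.$$

A **$\kappa$-query** for $B$ consists of a function $\varphi:\mathbb Z_q\to\mathbb C$, a character $\chi$ and an element $a\in B$. Writing $\Gamma(u)=\mathbb E\varphi(\xi+u)$, we require:

- **(Q1)** $\Gamma(0)=0$, $\Gamma(a)=1$, and $|\Gamma|\le1$ on $B$.
- **(Q2)** $|\Gamma(v+b)-\Gamma(v)-\chi(v)\Gamma(b)|\le4L^{-2}$ for $b\in B$ and $|v|_B\le L$.
- **(Q3)** $|\varphi|\le6/\kappa$, and $\mathbb E|\varphi(\xi+u)|^2\le8/\kappa$ for $|u|_B\le3$.

Let $\varphi_0(z)=\varphi(z+a)-\varphi(z)$. Apply (Q2) with $(v,b)$ equal to $(e_i-e_k,a)$, $(-e_k,e_i)$ and $(-e_k,e_k)$. This gives
$$\begin{aligned}\mathbb E\varphi_0(Z_{ik})&=\chi(e_i)\overline{\chi(e_k)}+O(L^{-2}),\\ \mathbb E\varphi(Z_{ik})&=\overline{\chi(e_k)}\,\big(\Gamma(e_i)-\Gamma(e_k)\big)+O(L^{-2}).\end{aligned}\tag{3.3}$$

The second line is the rank-two matrix of differences from [1], twisted by unknown phases. The first line is a rank-one matrix whose SVD reveals those phases. Together they determine each $\Gamma(e_i)$ approximately, which lets us replace $B$ by
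$$B'=\{b\in B:\ |\Gamma(b)|\le3\delta,\ |\Gamma(-b)|\le3\delta\}.\tag{3.4}$$
We repeat until $B$ is *stable*, in the sense defined in Section 3.2.

> **Algorithm 1 (I-SVD).**
>
> 1. Set $\kappa=L^9/(np)$ and $B=\{\|x\|\le4M\}$. Set $C_1=\{0\}$, and $C_i=\{\|x\|\le2M\}$ for $i>1$.
> 2. Independently assign each edge to one of $2L$ batches, each with probability $1/(2L^3)$. Discard the unassigned edges.
> 3. While $B$ is not $\kappa$-stable:
>    - (a) Take the query from Lemma 1. Pick any $\hat x_i\in C_i$ and form the residuals.
>    - (b) Put $H_{ik}=\varphi_0(Z_{ik})$ for $(i,k)$ in the next batch, and $H_{ik}=0$ elsewhere. Let $v$ be a top right singular vector of $H$, with each entry rescaled to modulus one (a zero entry becomes $1$).
>    - (c) Summing over the following batch, put $S_i=\sum_kv_k\varphi(Z_{ik})$ and $S_0=\sum_kv_k\varphi_0(Z_{1k})$. Let $\gamma_i=(S_i-S_1)/S_0$.
>    - (d) Replace $C_i$ by $\{x\in C_i:|\Gamma(x-\hat x_i)-\gamma_i|\le\delta\}$, and replace $B$ by $B'$.
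> 4. Output any $\hat x_i\in C_i$, and rank the items accordingly.

**Computational complexity.** There are fewer than $L$ rounds (Lemma 2), and each uses one singular vector computation. The sets $B$ and the queries do not depend on the data. The algorithm uses polynomially many arithmetic operations.

### 3.2 Stable sets

Fix a symmetric set $B\ni0$ and let $J=\lceil\sqrt{\log q/\log L}\rceil$. Consider the $|\cdot|_B$-balls of radii $L^{3+9j}$ for $0\le j\le J$. Their sizes lie in $[1,q]$, so two consecutive sizes have ratio at most $q^{1/J}\le K$. Let $\omega\ge L^3$ be the smaller radius of the first such pair. Then
$$W_k=\{x:|x|_B\le L^k\omega\}\quad\text{satisfies}\quad|W_9|\le K|W_0|,\qquad\text{and}\qquad L^9\omega\le K.\tag{3.5}$$

Let $\theta$ be the probability law proportional to $e^{-|x|_B/\omega}$. For a character $\chi$ and $j\ge1$, put
$$m_j=\theta^{*j}*\mu,\qquad f_j=(\chi\theta)^{*j}*\mu=(\chi\theta^{*j})*\mu,\qquad d_{j,b}=\tau_bf_j-f_j .$$
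Define
$$E_j=\max_{\chi}\max_{b\in B}\|d_{j,b}\|_{m_j}^2 .$$
We call $B$ **$\kappa$-stable** if $E_L<\kappa$. Informally, once the noise is smoothed at the scale of $B$, no frequency detects a shift by an element of $B$.

### 3.3 Summary of main theoretical results

For unrestricted scores, the critical average degree for accuracy $s$ is $\rho_*(s)^{-2}$, up to a factor $n^{o(1)}$ in the degree and a constant factor in $s$. For scores confined to an interval, the two bounds match after a further factor $n^{o(1)}$ in the length of the interval.

Two special choices of prior recover familiar thresholds.

1. If $\nu$ is uniform on $\mathbb Z_q$, then $\rho(\nu)$ is the largest modulus of a nontrivial Fourier coefficient of $\mu$. The equation $np\,\rho(\nu)^2=1$ is the Kesten–Stigum condition.
2. If $\nu$ is uniform on $\{0,t\}$, then $\rho(\nu)^2=\frac12\sum_y(\mu-\tau_t\mu)^2/(\mu+\tau_t\mu)$. This is within a factor $2$ of the squared Hellinger distance $\|\sqrt\mu-\sqrt{\tau_t\mu}\|_2^2$. By [3], its minimum over $t\ne0$ gives the information-theoretic threshold for exact recovery, up to a logarithmic factor.

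Thus a gap between information and low-degree computation occurs, up to the factors above, exactly when some prior has much smaller maximal correlation than every two-point prior.

## 4 Theoretical results

### 4.1 Analysis of Algorithm 1 (I-SVD)

**Theorem 1 (recovery).** *Assume (3.1) and let $s\ge0$. Suppose that*
$$np\,\rho_*(s,\Lambda M)^2\ge\Lambda .$$
*Then for all scores with $\|r_i\|\le M$, with probability at least $1-1/n$, Algorithm 1 returns estimates with*
$$\max_i\|\hat x_i-(r_i-r_1)\|\le2s .$$

If $q>4M+2s$, the same bound holds for the errors read as integers. For $r_i=i$, the maximum displacement of the resulting ranking is then at most $8s$.

In the examples we take $M=n/2$ and $q=2n+1$, which covers $r_i=i$ after centering.

**Example 1 (ERO).** Let $\mu(y)=\eta\mathbf 1_{y=0}+(1-\eta)/q$ with $\eta\le1/2$, and let $\nu$ be $0$-spread. A uniformly random set $A$ separates $X$ from $X'$ with probability at least $1/8$. Hence some $A$ has $\nu(A)(1-\nu(A))\ge1/16$. Taking $\varphi=\mathbf 1_A$ in (3.2) gives $\rho(\nu)^2\ge\eta^2/4$. So $\eta^2np\ge4\Lambda$ suffices for the exact ranking.

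**Example 2 (biased outliers).** Let $1/n\le\eta\le\Lambda^{-2}$ and
$$\mu(y)=\eta\mathbf 1_{y=0}+\frac{1-\eta}q\Big(1+\frac12\cos\frac{2\pi y}q\Big).$$
Put $\ell=\lceil q\eta^{2/3}\rceil$ and let $\nu$ be $0$-spread. We claim that $\rho(\nu)^2\gtrsim\eta^{4/3}$.

Suppose first that $\mathbb P(\|X-X'\|>\ell)\ge1/8$. The first Fourier coefficient of $\mu$ is at least $1/4$, so $\varphi(y)=e^{2\pi\mathrm iy/q}$ gives $\rho(\nu)^2\gtrsim\ell^2/q^2\ge\eta^{4/3}$.

Otherwise some interval $I$ of $2\ell+1$ points has $\nu(I)\ge7/8$, and then $\mathbb P(X\in I,\,X\ne X')\ge1/8$. Let $\varphi$ consist of independent random signs on $I$ and vanish elsewhere. Averaged over the signs, $\operatorname{Var}\mathbb E[\varphi(Y)\mid X]$ equals
$$\tfrac12\,\mathbb E\sum_{y\in I}\big(\mu(y-X)-\mu(y-X')\big)^2\ge\frac{\eta^2}{16},$$
where we kept only the term $y=X$. Since $\mathbb E\varphi(Y)^2=\mathbb P(Y\in I)\lesssim\eta^{2/3}$, the claim follows.

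So $\eta^{4/3}np\gtrsim\Lambda$ suffices for the exact ranking. For constant $p$, this allows $\eta=n^{-3/4+o(1)}$.

### 4.2 A matching lower bound

The observation at a pair of vertices records whether it is an edge and, if so, its orientation and measurement. An estimator has **degree at most $D$** if it is a sum of real functions, each depending on the observations at no more than $D$ pairs. This is the coordinate degree used in [9]. It covers every degree-$D$ polynomial in arbitrary entrywise transformations of the data.

**Theorem 2 (low-degree lower bound).** *Assume (3.1). Let $s\ge0$, $1/n\le p\le1/2$ and $1\le D\le n^{1/6}$. Suppose that*
$$np\,\rho_*(s,M/\Lambda)^2\le\frac1{\Lambda D^5}.$$
*Then there is an $(s/2)$-spread law $\pi$ on $\{\|x\|\le M\}$ with the following property. If the scores are independent with law $\pi$, then for every real function $g$ and every estimator $f$ of degree at most $D$,*
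$$\mathbb E\big(f-g(r_1,r_2)\big)^2\ge(1-o(1))\operatorname{Var}g(r_1,r_2).$$

When $q>4M$, the choice $g=r_1-r_2$ gives mean squared error at least $(1-o(1))s^2/16$. The choice $g=\operatorname{sign}(r_1-r_2)$ shows that low-degree estimators have vanishing correlation with the relative order of two items. For $D=n^{o(1)}$, the conditions of Theorems 1 and 2 match up to factors $n^{o(1)}$.

In the next two examples, $\nu$ is uniform on $\{\|x\|\le\ell\}$, which is $(\ell/4)$-spread.

**Example 3 (ERO).** In Example 1 we have $(g\nu)*\mu=\eta g\nu$ and $\nu*\mu\ge1/(2q)$. Hence $\rho(\nu)^2\lesssim\eta^2q/\ell$. Take $\ell=\lfloor n/\Lambda\rfloor$. Theorem 2 gives error $\gtrsim n/\Lambda$ when $\eta^2np\le c/(\Lambda^2D^5)$, for a small constant $c$. So the dependence on $\eta$ in [1] is optimal among low-degree estimators for integer-valued data.

**Example 4 (biased outliers).** In Example 2, the cosine term contributes $O(\ell/q^2)$ to each entry of $(g\nu)*\mu$, because $g\nu$ sums to zero and has $\ell_1$ norm at most one. Thus
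$$\rho(\nu)^2\lesssim\eta^2q/\ell+\ell^2/q^2,$$
which is $O(\eta^{4/3})$ at $\ell=\lceil q\eta^{2/3}\rceil$. The critical degree is therefore $\eta^{-4/3}n^{\pm o(1)}$. Above it the ranking is recovered exactly, and below it the low-degree error is $\gtrsim n\eta^{2/3}$.

The squared Hellinger distance between $\mu$ and any nontrivial shift is $\gtrsim\eta$. By [3], maximum likelihood therefore succeeds once $\eta np\gtrsim\log n$. The least favourable prior here is neither uniform on $\mathbb Z_q$ nor supported on two points.

## 5 Proofs

### 5.1 Proof of Theorem 1

The lemmas of this subsection hold for every $\kappa\ge n^{-2}$, except that Lemma 3 uses the value in Algorithm 1. They are proved in Appendix B.

**Step 1: An unstable set has a query.**

**Lemma 1.** *If $B$ is not $\kappa$-stable, then a $\kappa$-query for $B$ exists and can be computed in polynomial time.*

**Step 2: There are few rounds.**

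**Lemma 2.** *(i) Let $\Gamma$ come from a query for $B$. If $u$, $u'$ and $u-u'$ lie in $B$ and $|\Gamma(u)-\Gamma(u')|\le2\delta$, then $u-u'\in B'$.*

*(ii) From any initial set, iterating Lemma 1 and (3.4) reaches a $\kappa$-stable set in fewer than $L$ rounds.*

**Step 3: The SVD answers each query.**

**Lemma 3.** *With probability at least $1-1/n$, the relations $x_i\in C_i$ and $C_i-C_i\subset B$ hold for all $i$ throughout Algorithm 1.*

**Step 4: A stable set yields a prior with small maximal correlation.** Let $B$ be $\kappa$-stable. Write $\Theta=\theta^{*L}$ and $m=m_L$. Define the set of *regular* measurement values by
$$\mathcal Y=\Big\{y:\ \max_{z\in W_7}m(y+z)\le100\min_{z\in W_7}m(y+z)\Big\}.$$
The next lemma passes from single characters to arbitrary functions.

**Lemma 4.** *(i) For every $t\in W_5$, $\mathbb P(t+\xi\notin\mathcal Y)\lesssim K^4\kappa$.*

*(ii) If $h$ is supported on $W_5$ and $\sum_xh(x)=0$, then*
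$$\sum_{y\in\mathcal Y}\frac{|h*\mu(y)|^2}{m(y)}\lesssim K^4\kappa\,|W_5|\,\|h\|_2^2 .$$

Call a law $\psi$ on $W_4$ **smooth** if there is a set $I$ with $\psi(I)\ge1-n^{-2}$ such that $\psi(x+z)\ge\psi(x)/e$ for all $x\in I$ and $z\in W_2$. This property is preserved by the reflection $x\mapsto-x$. Define the prior
$$\pi(x)\propto\exp\Big(-\frac{|x|_B}{L^3\omega}\Big)\mathbf 1_{W_4}(x).\tag{5.1}$$
Call $x$ *interior* if $|x|_B\le L^4\omega/2$. The normalizing constant in (5.1) is at least one, so the non-interior points have $\pi$-mass at most $qe^{-L/2}\le10n^{-19}$.

**Lemma 5.** *(i) A smooth law $\psi$ satisfies $\max\psi\le eK/|W_5|$. It also satisfies $\psi*\mu(y+z)\ge m(y)/600$ for all $y\in\mathcal Y$ and $z\in W_4$.*

*(ii) The law $\pi$ is supported on $\|x\|\le K\max_{b\in B}\|b\|$ and has $\rho(\pi)^2\lesssim K^5\kappa$. It is $s$-spread if some $b\in B$ has $\|b\|>2s$.*

**Step 5: Combining the steps.** Let $B$ be the final set in Algorithm 1, and suppose that it contains an element of norm greater than $2s$. By Lemma 5, $\pi$ is $s$-spread and supported on $\|x\|\le4KM\le\Lambda M$. Moreover,
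$$\rho(\pi)^2\lesssim\frac{K^5L^9}{np}=o\Big(\frac\Lambda{np}\Big).$$
This contradicts the hypothesis of the theorem. Hence $B\subset\{\|x\|\le2s\}$. By Lemma 3, $x_i-\hat x_i\in B$ for all $i$ with probability at least $1-1/n$. ∎

### 5.2 Proof of Theorem 2

Put $\kappa=1/(K^7D^5np)$, which is at least $n^{-2}$. By hypothesis there is an $s$-spread law $\nu$ on $\{\|x\|\le M/\Lambda\}$ with $\rho(\nu)^2\le\kappa/K^7$. Lemmas 6 and 7 are proved in Appendix C.

**Step 1: From $\nu$ to a stable set.**

**Lemma 6.** *There is a $\kappa$-stable set $B\subset\{\|x\|\le2M/\Lambda\}$ that contains an element of norm greater than $s$.*

Fix this $B$ and take $\pi$ from (5.1). By Lemma 5, $\pi$ is $(s/2)$-spread and supported on $\|x\|\le M$. Draw the scores independently from $\pi$.

**Step 2: Revealing the irregular measurements.** Orient every pair $e$ at random, whether or not it is an edge. Let $t_e\in W_5$ be its oriented score difference. Let $O_e\in\mathbb Z_q\cup\{\varnothing\}$ be its measurement, where $\varnothing$ marks a non-edge. Put
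$$\vartheta=p\max_{t\in W_5}\mathbb P(t+\xi\notin\mathcal Y),\qquad p'=\frac p{1-\vartheta}.$$
Lemma 4(i) gives $n\vartheta\lesssim K^{-3}$, and in particular $p'\le2/3$.

We generate the data as follows. Flag each pair independently with probability $\vartheta$.

- A flagged pair has $O_e=y$ with probability $p\,\mu(y-t_e)/\vartheta$ for each $y\notin\mathcal Y$, and $O_e=\varnothing$ otherwise.
- An unflagged pair has $O_e=y$ with probability $\lambda_{e,y}=p'\mu(y-t_e)$ for each $y\in\mathcal Y$, and $O_e=\varnothing$ otherwise.

This produces the correct law. Let $\mathcal F$ record the orientations, the flags, and $(t_e,O_e)$ for every flagged $e$. Call the components of the graph of flagged pairs *clusters*. Given $\mathcal F$, distinct clusters are independent, and the scores in a cluster are known up to a common shift. The conditional law of $r_i$ is proportional to $\prod_k\pi(x+r_k-r_i)$, where $k$ runs over the cluster of $i$.

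With probability $1-o(1)$, the following three statements hold.

- Vertices $1$ and $2$ are singleton clusters, since $n\vartheta=o(1)$.
- Every cluster has at most $L$ vertices. Indeed, the expected number of flagged trees on $L+1$ vertices is at most $ne^{L+1}(n\vartheta)^L=o(1)$.
- Given $\mathcal F$, all scores are interior with probability at least $1-n^{-2}$. This follows from Markov's inequality.

Fix such an outcome of $\mathcal F$. All expectations in Steps 3 and 4 are conditional on it. Shifting an interior cluster by $z\in W_2$ keeps it in $W_4$, and multiplies each of its at most $L$ factors by at least $e^{-1/L}$. Hence every $r_i$ has a smooth conditional law.

**Step 3: Bounding the cumulants.** A *pattern* $\alpha$ is a set of labelled pairs $(e,y)$, where the pairs $e$ are distinct and unflagged and the labels $y$ lie in $\mathcal Y$. Write $\lambda^\alpha=\prod_{(e,y)\in\alpha}\lambda_{e,y}$. Let $\operatorname{cum}(w;\alpha)$ be the joint cumulant of $w$ and the variables $\lambda_{e,y}$, $(e,y)\in\alpha$.

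Let $A$ be a union of at most $2D$ clusters, and write $r_A=(r_i)_{i\in A}$. A pattern is *attached* to $A$ if its pairs can be ordered so that each has an endpoint in $A$ or in a cluster met by an earlier pair.

**Lemma 7.** *There are a number $\varepsilon=o(1/D)$, independent of $A$, and numbers $Q_\beta>0$ for the patterns $\beta$ attached to $A$, such that the following hold.*

*(i) $\mathbb E[\lambda^\beta\mid r_A]\ge Q_\beta$.*

*(ii) Let $w$ be a function of $r_A$. Then $\operatorname{cum}(w;\beta)=0$ if $\beta$ is not attached, and for $1\le j\le D$,*
$$\sum_{\beta\text{ attached},\ |\beta|=j}\frac{\operatorname{cum}(w;\beta)^2}{Q_\beta}\le\varepsilon^j(\mathbb E|w|)^2 .$$

**Step 4: From cumulants to correlation.** Let $\iota_{e,y}=\mathbf 1\{O_e=y\}$. Given $\mathcal F$, we can write $f=F(\iota)$, where $F(z)=\sum_{|\alpha|\le D}c_\alpha z^\alpha$ is a sum over patterns. Taylor expansion gives
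$$f=\sum_\alpha\partial_\alpha F(\lambda)\,(\iota-\lambda)^\alpha .$$
Given the scores, terms that involve different sets of pairs are orthogonal. The vector $(\iota_{e,y})_y$ has covariance $\operatorname{diag}(\lambda_e)-\lambda_e\lambda_e^{T}\succeq\frac13\operatorname{diag}(\lambda_e)$, because $\sum_y\lambda_{e,y}\le2/3$. Tensorizing this inequality yields
$$\mathbb Ef^2\ge\sum_\alpha3^{-|\alpha|}V_\alpha^2,\qquad\text{where }V_\alpha^2=\mathbb E\big[\lambda^\alpha\,\partial_\alpha F(\lambda)^2\big].\tag{5.2}$$

Put $U_\alpha=\mathbb E\,\partial_\alpha F(\lambda)$ and $P_\alpha=\mathbb E\lambda^\alpha>0$. Applying the identity (A.1) to each monomial gives, for any function $w$ of the scores,
$$\mathbb E[w\,\partial_\alpha F(\lambda)]=\sum_\beta\operatorname{cum}(w;\beta)\,U_{\alpha\cup\beta}.\tag{5.3}$$
The sum is over patterns $\beta$ whose pairs are not used by $\alpha$, and includes the empty pattern.

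We first use (5.3) to bound the $U_\alpha$ themselves. Take $w=\lambda^\alpha/P_\alpha$, which is nonnegative with mean one, and let $A$ be the union of the clusters met by $\alpha$. By Cauchy–Schwarz, the left side of (5.3) has modulus at most $V_\alpha/\sqrt{P_\alpha}$. Lemma 7(i) gives $P_{\alpha\cup\beta}\ge P_\alpha Q_\beta$. Isolating the term $\beta=\emptyset$ and applying Lemma 7(ii), we obtain
$$\sqrt{P_\alpha}\,|U_\alpha|\le V_\alpha+\sum_{j\ge1}\varepsilon^{j/2}\Big(\sum_{|\beta|=j}P_{\alpha\cup\beta}U_{\alpha\cup\beta}^2\Big)^{1/2}.$$

Let $N_k^2=\sum_{|\alpha|=k}P_\alpha U_\alpha^2$. A pattern of size $k+j\le D$ can be written as $\alpha\cup\beta$ with $|\beta|=j$ in at most $D^j$ ways. Minkowski's inequality and (5.2) therefore give
$$N_k\le3^{k/2}(\mathbb Ef^2)^{1/2}+\sum_{j\ge1}(\varepsilon D)^{j/2}N_{k+j}.$$
We have $N_k=0$ for $k>D$, and $\varepsilon D=o(1)$. Downward induction on $k$ shows that
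$$N_k\le2\cdot3^{k/2}(\mathbb Ef^2)^{1/2}.\tag{5.4}$$

**Step 5: Combining the steps.** Subtracting a constant from $f$ and $g$, we may assume that $g=g(r_1,r_2)$ has mean zero. Vertices $1$ and $2$ are singletons, so conditioning on $\mathcal F$ does not change the law of $g$.

Apply (5.3) with $\alpha=\emptyset$, $w=g$ and $A=\{1,2\}$. Since $P_\beta\ge Q_\beta$, Lemma 7(ii) and (5.4) give
$$\big|\mathbb E[gf\mid\mathcal F]\big|\le\mathbb E|g|\sum_{j\ge1}\varepsilon^{j/2}N_j\lesssim\sqrt\varepsilon\,\big(\operatorname{Var}g\cdot\mathbb E[f^2\mid\mathcal F]\big)^{1/2}.$$
Hence $\mathbb E[(f-g)^2\mid\mathcal F]\ge(1-O(\varepsilon))\operatorname{Var}g$ on an event of probability $1-o(1)$. The squared error is nonnegative elsewhere, so taking expectations completes the proof. ∎

## 6 Conclusion and future directions

For every noise law satisfying (3.1), the least maximal correlation of a spread prior determines, up to factors $n^{o(1)}$, both when iterated SVD succeeds and when low-degree estimators fail.

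Several questions remain open.

- The factor $\Lambda$ is polylogarithmic in $n$ when $q$ is. We do not know whether a polylogarithmic factor suffices for all $q\le10n$.
- Unlike the method of [1], I-SVD uses the noise law. The cost of not knowing $\mu$ is open.
- Alphabets much larger than $n$, including exact real-valued data, fall outside (3.1). There, cycle-based methods [5] must be taken into account.
- Multiplicative and ordinal noise are not translation invariant, and need a different argument.

## Appendix A Standard tools

**Matrix Bernstein inequality [22].** Let $X_k$ be independent centered $N\times N$ complex matrices with $\|X_k\|_{\rm op}\le b$. Suppose that $\sum_k\mathbb EX_kX_k^*$ and $\sum_k\mathbb EX_k^*X_k$ both have operator norm at most $\sigma^2$. Then
$$\mathbb P\Big(\Big\|\sum_kX_k\Big\|_{\rm op}\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2\sigma^2+2bt/3}\Big).$$

**Wedin's bound, rank-one case [23].** Suppose that $\|w\|_2^2=n$ and $\|H-ww^*\|_{\rm op}\le\epsilon n$ with $\epsilon\le1/4$. Then a top right singular vector of $H$ of norm $\sqrt n$ lies within $O(\epsilon\sqrt n)$ of $cw$, for some $c$ with $|c|=1$.

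**Cumulants (see [20]).** The joint cumulant of $X_0,\dots,X_j$ is
$$\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{S\in\mathcal P}\mathbb E\prod_{i\in S}X_i ,$$
where $\mathcal P$ runs over the partitions of $\{0,\dots,j\}$. The sum of the absolute values of the coefficients counts ordered partitions whose first block contains $0$, so it is at most $(j+1)^j$.

For $j\ge1$, the cumulant is unchanged when constants are added to the variables. It vanishes if the variables split into two nonempty independent families. Finally, for $T\subset\{1,\dots,j\}$,
$$\mathbb E\Big[X_0\prod_{i\in T}X_i\Big]=\sum_{S\subset T}\operatorname{cum}\big(X_0,(X_i)_{i\in S}\big)\,\mathbb E\prod_{i\in T\setminus S}X_i.\tag{A.1}$$

## Appendix B Proofs of lemmas from Section 5.1

We record some properties of $\theta$. First, $\theta(x+z)\le e^{|z|_B/\omega}\theta(x)$ whenever $|z|_B<\infty$, and each $m_j$ inherits this inequality.

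Second, the normalizing constant of $\theta$ is at least $\max\{1,|W_0|/e\}$. With (3.1), this gives
$$\frac1{10n}\le m_j\le\frac e{|W_0|},\qquad\Theta(W_2^c)\le L\,\theta(W_1^c)\le Lqe^{-L}\le n^{-37}.\tag{B.1}$$

Third, suppose that $|k|\le c\,\theta$ pointwise. Cauchy–Schwarz gives $|k*d|^2\le c^2(\theta*m_j)\big(\theta*(|d|^2/m_j)\big)$ for any function $d$. Therefore
$$\|k*d\|_{m_{j+1}}\le c\,\|d\|_{m_j}.\tag{B.2}$$

### B.1 Proof of Lemma 1

Since $|f_j|\le m_j$, we have $|d_{j,b}|\le3m_j$ for $b\in B$. Hence $E_1\le9$. By (B.2), $E_j$ is nonincreasing in $j$, and $E_L\ge\kappa\ge n^{-2}$ by assumption. As $4^{L-1}n^{-2}>9$, some $j\in[2,L]$ satisfies $E_{j-1}\le4E_j$.

Let $\chi$ and $a$ attain the maximum in $E_j$. Define
$$\zeta=\frac{\overline{d_{j,a}}}{E_jm_j},\qquad\varphi^\circ(y)=\sum_x\chi(x)\theta^{*j}(x)\zeta(x+y),\qquad\varphi=\varphi^\circ-\mathbb E\varphi^\circ(\xi).$$
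Then $|\zeta|\le3/\kappa$ and $\sum_y|\zeta(y)|^2m_j(y)=1/E_j$. Also $\mathbb E\varphi^\circ(\xi+u)=\sum_y\zeta(y)f_j(y-u)$, so
$$\Gamma(u)=\sum_y\zeta(y)\,d_{j,u}(y).$$
Property (Q1) follows from Cauchy–Schwarz and the maximality of $a$.

For $|u|_B\le3$, Jensen's inequality gives
$$\mathbb E|\varphi^\circ(\xi+u)|^2\le\sum_y|\zeta(y)|^2m_j(y-u)\le2/\kappa .$$
Together with $|\varphi^\circ|\le3/\kappa$, this proves (Q3).

For (Q2), let $b\in B$ and $|v|_B\le L$. We have $d_{j,b}=(\chi\theta)*d_{j-1,b}$, and so
$$\tau_vd_{j,b}-\overline{\chi(v)}\,d_{j,b}=k*d_{j-1,b},\qquad\text{where }k=\overline{\chi(v)}\,\chi\cdot(\tau_v\theta-\theta).$$
Since $\omega\ge L^3$, we have $|k|\le(e^{L/\omega}-1)\theta\le2L^{-2}\theta$. Note that $\Gamma(v+b)-\Gamma(v)=\sum_y\zeta(y)\,\tau_vd_{j,b}(y)$. By Cauchy–Schwarz and (B.2),
$$\big|\Gamma(v+b)-\Gamma(v)-\overline{\chi(v)}\,\Gamma(b)\big|\le E_j^{-1/2}\cdot2L^{-2}E_{j-1}^{1/2}\le4L^{-2}.$$
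Thus $(\varphi,\bar\chi,a)$ is a query. To compute it, find $|\cdot|_B$ by breadth-first search and enumerate $j$, $\chi$ and $b$. ∎

### B.2 Proof of Lemma 2

(i) Apply (Q2) with $v=u'$ and $b=u-u'$. This gives $|\Gamma(u-u')|\le2\delta+4L^{-2}\le3\delta$. The same bound holds with $u$ and $u'$ exchanged.

(ii) Suppose that $T=\lfloor\log_2q\rfloor+1$ rounds take place, and note that $T<L$. Let $B_t$, $\Gamma_t$ and $a_t$ belong to round $t$. Since $2^T>q$, two distinct subsets of the indices give the same sum of the $a_t$. Hence some $a_t$ is a sum of fewer than $L$ elements $\pm a_{t'}$ with $t'>t$.

Each of these elements lies in $B_{t+1}$, where $|\Gamma_t|\le3\delta$. Adding them one at a time and using (Q2) gives
$$1=|\Gamma_t(a_t)|\le L(3\delta+4L^{-2})\le\tfrac12 ,$$
which is a contradiction. ∎

### B.3 Proof of Lemma 3

By the Chernoff bound, with probability at least $1-n^{-3}$ every vertex meets at most $2n/L^2$ assigned edges.

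Condition on the batches before batch $l$, including their measurements, and assume that they satisfy this degree bound. Each pair not yet used then enters batch $l$ independently. It does so with each orientation with a common probability $p_l\ge p/(4L^3)$, and its noise is fresh. Note that $np_l\kappa\ge L^6/4$.

The asserted relations hold initially. Suppose that they hold at the start of a round. Then $e_i\in B$ for all $i$, and $e_1=0$. Put $w_i=\chi(e_i)$.

*The SVD.* By (3.3), $\mathbb EH/p_l$ differs from $ww^*$ by $O(L^{-2})$ in each entry. The exceptions are the diagonal and the pairs already used. There are $O(n/L^2)$ of these in each row and column, and each has size $O(1)$. Hence $\|\mathbb EH/p_l-ww^*\|_{\rm op}\lesssim n/L^2$.

The matrix $H-\mathbb EH$ is a sum of independent matrices indexed by pairs. By (Q3), Bernstein's inequality applies with $b\lesssim1/\kappa$ and $\sigma^2\lesssim np_l/\kappa$. With probability at least $1-n^{-4}$,
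$$\frac{\|H-\mathbb EH\|_{\rm op}}{np_l}\lesssim\sqrt{\frac{\log n}{np_l\kappa}}+\frac{\log n}{np_l\kappa}\lesssim L^{-2}.$$
Now apply Wedin's bound. Rescaling an entry to modulus one at most doubles its distance from a given point of the unit circle. Thus $\|v-cw\|_2\lesssim\sqrt n/L^2$ for some $c$ with $|c|=1$.

*The row sums.* Condition also on this batch, and let $\bar\Gamma=n^{-1}\sum_k\Gamma(e_k)$. Combine (3.3), the bound on $v$, and the scalar Bernstein inequality with the same parameters. With probability at least $1-2n^{-3}$, for all $i\in[n]$,
$$\frac{S_i}{np_{l+1}}=c\,\big(\Gamma(e_i)-\bar\Gamma\big)+O(L^{-2}),\qquad\frac{S_0}{np_{l+1}}=c+O(L^{-2}).$$
Since $\Gamma(e_1)=0$, we get $|\gamma_i-\Gamma(e_i)|=O(L^{-2})$, which is at most $\delta$.

So $x_i$ remains in $C_i$. By Lemma 2(i), any two remaining elements of $C_i$ differ by an element of $B'$. A union bound over fewer than $L$ rounds completes the proof. ∎

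### B.4 Proof of Lemma 4

(i) Stability, applied with the trivial character, gives $\|\tau_b\sqrt m-\sqrt m\|_2^2\le\kappa$ for $b\in B$. By the triangle inequality, $\|\tau_z\sqrt m-\sqrt m\|_2\le|z|_B\sqrt\kappa$ for all $z$.

Let $\mathcal Z$ be the set of $y$ such that $m$ varies by a factor greater than $100$ on $y+W_8$. For $y\in\mathcal Z$, let $y+z_1$ maximize and $y+z_2$ minimize $m$ on this set. A shift by an element of $W_0$ changes $m$ by a factor at most $e$. So for $z\in z_1+W_0$ and $z'\in z_2+W_0$,
$$\sqrt{m(y+z)}-\sqrt{m(y+z')}\ge\big(e^{-1/2}-e^{1/2}/10\big)\sqrt{m(y+z_1)}\ge0.4\sqrt{m(y)}.$$
Square and sum, and use (3.5):
$$0.16\,|W_0|^2\,m(\mathcal Z)\le\sum_{z,z'\in W_9}\|\tau_{z-z'}\sqrt m-\sqrt m\|_2^2\le4K^2\kappa\,|W_9|^2 .$$
Thus $m(\mathcal Z)\le25K^4\kappa$.

If $t\in W_5$ and $t+\xi\notin\mathcal Y$, then $\xi+W_2\subset\mathcal Z$. Since $m=\Theta*\mu$, we obtain $\Theta(W_2)\,\mathbb P(t+\xi\notin\mathcal Y)\le m(\mathcal Z)$. This proves (i).

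(ii) For $a\in W_5$, put $\Delta_a=\tau_a\mu-\mu$. We first show that every $h$ supported on $W_5$, whatever its sum, satisfies
$$\|\mathbf 1_{\mathcal Y}\,(h*\Delta_a)\|_m^2\lesssim K^4\kappa\,|W_5|\,\|h\|_2^2.\tag{B.3}$$

*One character.* Let $\Omega=\mathbf 1_{W_6}*\Theta$. By (B.1), $1-n^{-37}\le\Omega\le1$ on $W_5+W_5$. For every character $\chi$,
$$(\chi\Omega)*\Delta_a=(\chi\mathbf 1_{W_6})*(\tau_af_L-f_L).$$
Write $a$ as a shortest sum of elements of $B$ and telescope. The right side becomes a sum of at most $K|W_6|$ terms $\tau_vd_{L,b}$ with coefficients of modulus one, where $b\in B$ and $v\in W_6+W_5$.

For such $v$ and for $y\in\mathcal Y+W_5$, the definition of $\mathcal Y$ gives $m(y)\ge m(y-v)/100$. Stability therefore implies
$$\sum_{y\in\mathcal Y+W_5}\frac{|(\chi\Omega)*\Delta_a(y)|^2}{m(y)}\le100K^2|W_6|^2\kappa.\tag{B.4}$$

*All characters.* Averaging over translates by $W_5$, and using the definition of $\mathcal Y$ again, the left side of (B.3) is at most
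$$\frac{100}{|W_5|}\sum_{y\in\mathcal Y+W_5}\frac1{m(y)}\sum_{z\in W_5}\Big|\sum_xh(x+z)\Delta_a(y-x)\Big|^2 .$$
Only $x\in W_5+W_5$ contributes. Inserting the factor $\Omega(x)$ changes the innermost sum by at most $2n^{-37}\|h\|_2$. The total effect is $O(n^{-72}\|h\|_2^2)$, which is negligible since $\kappa\ge n^{-2}$.

Write $h=\sum_\chi c_\chi\chi$, so that $q\sum_\chi|c_\chi|^2=\|h\|_2^2$. Extend the sum over $z$ to all of $\mathbb Z_q$. Parseval's identity gives
$$\sum_z\Big|\sum_xh(x+z)\Omega(x)\Delta_a(y-x)\Big|^2=q\sum_\chi|c_\chi|^2\,|(\chi\Omega)*\Delta_a(y)|^2 .$$
Now (B.4) and $|W_6|\le K|W_5|$ prove (B.3).

*Functions with zero sum.* Let $u$ be the uniform law on $W_5$. If $\sum_xh(x)=0$, then
$$h*\mu=\sum_ah(a)\,(u*\Delta_a)-\sum_au(a)\,(h*\Delta_a).$$
Apply (B.3) to each term, and use $\|u\|_2\sum_a|h(a)|\le\|h\|_2$. ∎

### B.5 Proof of Lemma 5

(i) For $x\in I$, summing $\psi(x+z)\ge\psi(x)/e$ over $z\in W_2$ gives $\psi(x)\le e/|W_2|$. For $x\notin I$, we have $\psi(x)\le n^{-2}\le1/q$. The first claim follows from (3.5).

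Smoothness also gives $\psi\ge e^{-1}(\psi\mathbf 1_I)*(\Theta\mathbf 1_{W_2})$, and (B.1) gives $(\Theta\mathbf 1_{W_2})*\mu\ge m/2$. Hence, for $y\in\mathcal Y$ and $z\in W_4$,
$$\psi*\mu(y+z)\ge\frac1{2e}\sum_{x\in I}\psi(x)\,m(y+z-x)\ge\frac{m(y)}{600}.$$

(ii) The claim about the support follows from (3.5). The law $\pi$ is smooth, with $I$ the set of interior points.

Take $g$ as in (3.2) and put $h=g\pi$, so that $\|h\|_2^2\le\max\pi$. By part (i) and Lemma 4(ii), the values in $\mathcal Y$ contribute $O(K^5\kappa)$ to $\|h*\mu\|^2_{\pi*\mu}$. For the other values we use $(h*\mu)^2\le(\pi*\mu)\,((g^2\pi)*\mu)$. By Lemma 4(i), they contribute $O(K^4\kappa)$. So $\rho(\pi)^2\lesssim K^5\kappa$.

Finally, let $b\in B$ have $\|b\|>2s$. For interior $x$ we have $\pi(x+b)\ge(1-L^{-3})\pi(x)$. So a shift by $b$ changes $\pi$, and hence the law of $X-X'$, by $o(1)$ in total variation. The set $\{\|x\|\le s\}$ is disjoint from its shift by $b$. It therefore contains $X-X'$ with probability at most $1/2+o(1)$. ∎

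## Appendix C Proofs of lemmas from Section 5.2

### C.1 Proof of Lemma 6

Start from $B_0=\{\|x\|\le2M/\Lambda\}$ and iterate Lemma 1 and (3.4). We construct sets $\mathcal X_t$ with
$$\mathcal X_t-\mathcal X_t\subset B_t,\qquad\nu(\mathcal X_t)\ge1-\frac t{10L}.$$
Take $\mathcal X_0$ to be the support of $\nu$. Given $\mathcal X_t$ and the query of round $t$, fix $x_0\in\mathcal X_t$. Let $X\sim\nu$ and $Y=X+\xi$, and put $S=\mathbb E|\varphi(Y-x_0)|^2$.

We claim that $S\le16/\kappa$. Suppose not. By (Q3), $\mathbb E[|\varphi(Y-x_0)|^2\mid X]\le S/2$ whenever $X\in\mathcal X_t$. So this conditional expectation has variance at least $S^2/8$. On the other hand, (3.2) and $|\varphi|\le6/\kappa$ bound the same variance by $36\rho(\nu)^2S/\kappa^2$. Hence $S\le288/(K^7\kappa)$, a contradiction.

Applying (3.2) to $\varphi(\cdot-x_0)$ now gives $\operatorname{Var}\Gamma(X-x_0)\le16K^{-7}$. Define
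$$\mathcal X_{t+1}=\{x\in\mathcal X_t:\ |\Gamma(x-x_0)-\mathbb E\Gamma(X-x_0)|\le\delta\}.$$
By Chebyshev's inequality, this removes mass at most $1024L^2K^{-7}\le1/(10L)$. By Lemma 2(i), $\mathcal X_{t+1}-\mathcal X_{t+1}\subset B_{t+1}$.

After fewer than $L$ rounds we reach a stable set $B$, and $\mathbb P(X-X'\in B)\ge0.81$. Since $\mathbb P(\|X-X'\|>s)\ge1/4$, the set $B$ contains an element of norm greater than $s$. ∎

### C.2 Proof of Lemma 7

Suppose that $\beta$ is not attached. The pairs outside a maximal attached subpattern meet neither $A$ nor any cluster met by that subpattern. By independence of the clusters, the cumulant vanishes.

For each attached set of pairs, fix one admissible ordering. Call a pair a *tree pair* if it reaches a new cluster, and a *closing pair* otherwise. Put
$$Q_{e,y}=\begin{cases}p'm(y)/600&\text{for a tree pair},\\ p'/(10n)&\text{for a closing pair},\end{cases}\qquad Q_\beta=\prod_{(e,y)\in\beta}Q_{e,y}.$$
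Write $\mathbb E_C$ for expectation over the shift of the cluster $C$, with all other scores fixed.

*Part (i).* For a closing pair, $\lambda_{e,y}\ge Q_{e,y}$ by (3.1). For a tree pair that reaches $C$, we have $\mathbb E_C\lambda_{e,y}\ge Q_{e,y}$. This is Lemma 5(i), applied to the law of the new endpoint or to its reflection. Bound the closing pairs first, and then integrate the new clusters in reverse order.

*Bounds for one pair.* Let $u$ be the uniform law on $W_5$. In the cumulant we may replace $\lambda_{e,y}$ by
$$\tilde\lambda_{e,y}=p'\big(\mu(y-t_e)-u*\mu(y)\big).$$

For a closing pair, apply Lemma 4(ii) with $h=\mathbf 1_{\{t_e\}}-u$. We have $\|h\|_2\le1$, and $m\le eK/|W_5|$ by (B.1). So for all values of the scores,
$$\sum_{y\in\mathcal Y}\frac{\tilde\lambda_{e,y}^2}{Q_{e,y}}\le c_{\rm cl},\qquad\text{where }c_{\rm cl}\lesssim npK^5\kappa.\tag{C.1}$$

For a tree pair that reaches $C$, let $\Phi$ be any function of the scores, and put $h_0(t)=\mathbb E_C[\Phi\,\mathbf 1\{t_e=t\}]$. By Cauchy–Schwarz and Lemma 5(i), $\|h_0\|_2^2\le eK\,\mathbb E_C\Phi^2/|W_5|$.

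The function $h=h_0-(\sum_th_0(t))\,u$ is supported on $W_5$, has zero sum, and satisfies $\|h\|_2\le\|h_0\|_2$. Moreover $\mathbb E_C[\Phi\tilde\lambda_{e,y}]=p'\,h*\mu(y)$. Lemma 4(ii) gives
$$\sum_{y\in\mathcal Y}\frac{(\mathbb E_C[\Phi\tilde\lambda_{e,y}])^2}{Q_{e,y}}\le c_{\rm tr}\,\mathbb E_C\Phi^2,\qquad\text{where }c_{\rm tr}\lesssim pK^5\kappa.\tag{C.2}$$
Let $c_e$ denote $c_{\rm tr}$ or $c_{\rm cl}$, according to the type of $e$.

*Bounds for one block.* Fix an attached set $T$ of $j$ pairs, and let $S\subset T$. We claim that for every value of $r_A$,
$$\sum_{(y_e)_{e\in S}}\frac{\big(\mathbb E\big[\prod_{e\in S}\tilde\lambda_{e,y_e}\mid r_A\big]\big)^2}{\prod_{e\in S}Q_{e,y_e}}\le\prod_{e\in S}c_e.\tag{C.3}$$

Start with $\Phi$ equal to the product of the factors of the closing pairs in $S$. We track the sum of $\mathbb E[\Phi^2\mid r_A]/\prod Q_{e,y_e}$ over the labels that appear in $\Phi$. By (C.1), it is initially at most the product of the corresponding $c_e$.

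Now take the new clusters in reverse order. Let $C$ be the current cluster and $e$ the tree pair that reached it.

- If $e\in S$, replace $\Phi$ by $\mathbb E_C[\Phi\tilde\lambda_{e,y_e}]$. By (C.2), the tracked sum is multiplied by at most $c_e$.
- If $e\notin S$, replace $\Phi$ by $\mathbb E_C\Phi$. By Jensen's inequality, the tracked sum does not increase.

No earlier tree pair involves $C$, so this procedure computes the conditional expectation in (C.3). This proves the claim.

By Minkowski's inequality, (C.3) also holds with $\mathbb E[w\prod_{e\in S}\tilde\lambda_{e,y_e}]$ in place of the conditional expectation, if the right side is multiplied by $(\mathbb E|w|)^2$. This includes the case $w=1$.

*Summing over patterns.* Expand the cumulant over partitions, as in Appendix A. Different blocks carry different labels, so the weighted norm of each product is the product of the weighted norms. Therefore
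$$\sum_{(y_e)_{e\in T}}\frac{\operatorname{cum}(w;\beta)^2}{Q_\beta}\le(D+1)^{2j}(\mathbb E|w|)^2\prod_{e\in T}c_e ,$$
where $\beta=\{(e,y_e):e\in T\}$.

It remains to sum over $T$, which we build one pair at a time in its chosen order. At each stage at most $3DL$ vertices have been reached. So there are at most $3DLn$ choices for a tree pair and at most $(3DL)^2$ choices for a closing pair. Part (ii) follows with
$$\varepsilon=(D+1)^2\big(3DLn\,c_{\rm tr}+9D^2L^2c_{\rm cl}\big)\lesssim D^4L^2K^5np\,\kappa=\frac{L^2}{K^2D}=o(1/D).\qquad∎$$
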